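# The Whittle Index Approach to Age of Information with HARQ: Non-Indexability and a Tight Logarithmic Optimality Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates to several users by hybrid automatic repeat request (HARQ), with perfect ACK/NACK feedback and a limit on its average number of transmissions. Whittle index policies for the weighted age of information (AoI) are known for standard ARQ and for coded blocks sent without interruption. We determine what becomes of this approach under general HARQ, where the error probability is any non-increasing function of the number of retransmissions. For linear, uncapped age, the problem is indexable if and only if this function is constant. Non-indexability persists under every sufficiently large age cap.

We then let the priority of a state be any price between the lowest at which idling is optimal and the highest at which transmitting is optimal. Suppose that ages are uncapped, the idling threshold is suitably chosen, and packets are discarded only under a mild condition. Every such policy is then within a factor $32\ln(r_{\max}+2)+12$ of the optimum, where $r_{\max}$ is the number of retransmissions that the receiver combines. In a two-user network with deterministic decoding times, every such policy loses a factor $(1/16-o(1))\ln r_{\max}$. In contrast, an index that ignores the progress of the current packet is within a factor 4. For unknown channels, $n\ge2$ training packets per user give the factor $4\sqrt{n/(n-1)}$.

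**Index Terms:** Age of information, HARQ, restless bandits, indexability, Whittle index, optimality ratio.

## I. Introduction

Consider a source that keeps $M$ users informed about a changing process and can serve one of them in each slot. The age of information (AoI) of a user is the time since its newest decoded update was generated [2]. Under HARQ, a failed transmission leaves a partly received packet at the user. This packet is older than a fresh one but takes fewer attempts to deliver. The source may continue it, replace it, or let it wait while others are served.

Ceran, Gündüz and György [1] formulated this problem under a transmission budget. Its state space grows exponentially with $M$, so scalable policies must treat the users separately. The usual tool is Whittle's index [3], the price per transmission at which serving and not serving a user are equally good. It requires *indexability*: a higher price must never turn idling into transmitting. In [1], the index is derived for standard ARQ and for fixed-redundancy (FR) blocks sent without interruption. General HARQ is left without an index, so the scalable learning algorithm of [1], UCRL2-Whittle, does not apply to it.

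Earlier results suggest that the missing index should exist. Indexability holds for unreliable links [4], nonlinear age costs [5], random arrivals without buffers [6], and uninterrupted multi-slot updates on reliable links [7]. For a related preemptive job model with general service times, [8] uses a heuristic index without establishing indexability. The Lagrange index [12] needs no indexability, and [13] applies it to uninterrupted multi-packet updates.

The structure of optimal single-user HARQ policies was studied in [9]. Jiang [10] proved that persistent round robin is nearly optimal for many equally weighted users under two particular error models. Zhao, Tripathi and Kadota [11] treat multi-packet updates in which each packet is acknowledged. For that model they obtain a ratio below 3 with a randomized policy, and a constant ratio with a max-weight policy. We know of no earlier work that decides indexability under general HARQ or bounds the performance of Whittle's rule there. We prove the following results, of which the last three assume uncapped ages.

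- Every HARQ protocol with a combining gain, however small, is non-indexable when the age is uncapped or the cap is large enough (Theorem 2). This follows from a closed-form description of the optimal idling region at large prices (Theorem 1).
- Whittle's rule can still be run with any indifference price as the priority. Under the conventions of Section V on preemption and idling, its worst-case optimality ratio is $\Theta(\log r_{\max})$, whichever price is chosen (Theorems 3 and 4).
- The Lagrange index can lose a factor of order $M$ (Proposition 2).
- The ARQ max-weight rule, with the mean decoding time in place of the inverse success probability, has ratio at most 4 for all error profiles and budgets (Theorem 5). A fixed number of training packets per user nearly preserves this ratio (Theorem 6).

## II. System Model and Problem Formulation

We use the model of [1]. User $j\in\{1,\dots,M\}$ has weight $w_j>0$ and an *error profile*
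$$1\ge g_j(0)\ge g_j(1)\ge\dots\ge g_j(r_{\max})\ge0,\qquad g_j(r_{\max})<1,$$
where $r_{\max}\ge1$. We set $g_j(r)=g_j(r_{\max})$ for larger $r$. Given the past, a packet that has failed $r$ times fails again with probability $g_j(r)$. The source learns each outcome immediately. The values 0 and 1 are allowed, which covers the FR profiles of [1]. We omit $j$ when discussing one user.

The state of a user is $s=(\delta,\tau,r)$. Here $\delta$ is its AoI, $\tau$ is the age of its undecoded packet, and $r$ is the number of failed attempts of that packet. If there is no such packet, then $\tau=r=0$ and the state is *empty*. Otherwise it is *pending*. We write
$$d=\delta-\tau$$
for the age reduction that decoding would bring. There are three actions.

- **Idle** ($\mathrm i$) leads to $s^+$, which is $(\delta+1,\tau+1,r)$ if $s$ is pending and $(\delta+1,0,0)$ if $s$ is empty.
- **Retransmit** ($\mathrm x$), available in pending states, leads to $(\delta+1,\tau+1,r+1)$ with probability $g(r)$, and to $(\tau+1,0,0)$ otherwise.
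- **New update** ($\mathrm n$) discards any pending packet. It leads to $(\delta+1,1,1)$ with probability $g(0)$, and to $(1,0,0)$ otherwise.

Let $R_r$ be the number of further attempts needed after $r$ failures, so that $\Pr(R_r>n)=\prod_{i<n}g(r+i)$. The *decoding time* is $S=R_0$, and $\delta_0$ is its smallest possible value. Put
$$m(r)=\mathbb E R_r,\qquad m=m(0).$$
The state space consists of the states reachable from $s_0=(\delta_0,0,0)$. These are the empty states with $\delta\ge\delta_0$, and the pending states with $d\ge\delta_0$, $1\le r\le\tau$ and $\Pr(S>r)>0$. All users start empty.

**Problem 1.** Given $\lambda\in(0,1]$, minimize
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{j=1}^Mw_j\delta_{j,t}$$
over causal policies that serve at most one user per slot and whose expected fraction of transmitting slots has limit superior at most $\lambda$. The optimal value is denoted by $J^*$.

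The model in [1] also caps the age at a level $N$. We allow a cap in Sections III and IV, and take $N=\infty$ elsewhere.

**Lemma 1.** *The following hold.*

*(a) The sequence $m(r)$ is non-increasing, $m(r)=1+g(r)m(r+1)$, and $m\le(r_{\max}+1)m(r_{\max})$. If $g$ is not constant, then $m(1)<m$.*

*(b) $\mathbb E\min\{R_r,n\}\ge m(r)\Pr(R_r\le n)$.*

*(c) $S$ is smaller in convex order than an exponential variable of mean $m$. In particular, $\operatorname{Var}S\le m^2$.*

**Proposition 1.** *With $Z=\sum_j\sqrt{w_jm_j}$, we have $J^*\ge Z^2/(2\lambda)$.*

*Proof.* Both statements are proved in Appendix A. ∎

Proposition 1 is the square-root bound of [4], [10] and [11], adapted to our assumptions.

## III. Lagrangian Relaxation and the Structure of the Single-User Optimum

Take one user of unit weight. Each slot costs $c(\delta)=\min\{\delta,N\}$, and each transmission costs a price $C\ge0$. We measure the price on the scale
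$$\theta=\sqrt{2mC},$$
and assume in this section that $\theta+2m+1<N\le\infty$.

We obtain the Bellman equation by the vanishing discount method [15]. Let $V_\beta$ be the optimal cost with discount factor $\beta$. From any state, sending successive packets until each is decoded reaches $s_0$ at finite expected total cost. From $s_0$, any state can be reached at finite expected cost by retrying a fixed action sequence. Hence $V_\beta(s)-V_\beta(s_0)$ is bounded in $\beta$ for each $s$.

Consider also the policy that waits $\lceil\theta\rceil$ slots after each delivery and then sends one packet until it is decoded. By the renewal reward theorem and Lemma 1(c), its average cost is at most
$$m+\frac{\lceil\theta\rceil+m-1}{2}+\frac{\operatorname{Var}S+\theta^2}{2(\lceil\theta\rceil+m)}\le\theta+2m .$$
This also bounds the limit superior of $(1-\beta)V_\beta(s_0)$. Along some sequence $\beta\uparrow1$, therefore, $V_\beta(s)-V_\beta(s_0)\to h(s)$ for all $s$ and $(1-\beta)V_\beta(s_0)\to L$, with
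$$1\le L\le\theta+2m. \tag{1}$$
Each state has finitely many successors, so
$$h(s)=\min_aQ(s,a),\qquad Q(s,a)=c(\delta)-L+C\,\mathbf 1[a\ne\mathrm i]+\mathbb E[h(s')\mid s,a]. \tag{2}$$
An action is *optimal* if it attains this minimum. We fix one limit $(L,h)$ for each $C$. All results below hold for every such choice.

Running the same actions with the same outcomes from two initial states gives
$$h(s)\le h(s^+),\qquad h(\delta,\tau,r)\le h(\delta,0,0). \tag{3}$$
Moreover, $h$ depends on $r$ only through $\min\{r,r_{\max}\}$.

The following change of variables makes idling free. Define
$$G(\delta,\tau)=\sum_{b=\tau}^{\delta-1}\bigl(L-c(b)\bigr),\qquad k(s)=h(s)-G(\delta,0),\qquad K(\delta)=k(\delta,0,0).$$
The quantity $G(\delta+i,\tau+i)$ is non-increasing in $i$, and
$$G(\delta,\tau)=d\Bigl(L-\frac{\delta+\tau-1}2\Bigr)\qquad\text{for }\delta\le N+1. \tag{4}$$
Equation (2) becomes
$$k(s)=\min\bigl\{k(s^+),\ X(\delta,0,0),\ X(\delta,\tau,r)\bigr\}, \tag{5}$$
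where the entries correspond to $\mathrm i$, $\mathrm n$ and $\mathrm x$, and
$$X(\delta,\tau,r)=C+(1-g(r))\bigl[K(\tau+1)-G(\delta+1,\tau+1)\bigr]+g(r)\,k(\delta+1,\tau+1,r+1).$$
Terms of probability zero are omitted throughout.

By (5), $K$ is non-decreasing. By (3), $k(s)\le K(\delta)$. Let $\Gamma$ be the smallest age at which $\mathrm n$ is optimal in an empty state, and put $K_0=K(\delta_0)$. Then $K=K_0$ on $[\delta_0,\Gamma]$.

**Lemma 2.** *Let $C>0$.*

*(a) If idling is optimal in $s$, then $\delta\le L$ and $k(s)=K(\delta)$.*

*(b) $\Gamma$ is finite and $\Gamma<N$. A new update is optimal only if $\delta\ge\Gamma$. If $\delta\le\Gamma$ and retransmission is optimal, then*
$$Cm(r)\le d\Bigl(L-\frac{\delta+\tau+1}2\Bigr).$$

*(c) $Cm\le\Gamma(L-\Gamma/2)$. Consequently $L\ge\theta$ and $(L-\Gamma)^2\le L^2-\theta^2$.*

*(d) For pending $s$, $R=R_r$ and every $n\ge1$,*
$$k(s)\le Cm(r)+\mathbb E\bigl[K(\tau+R)-G(\delta+R,\tau+R);\,R\le n\bigr]+\Pr(R>n)K(\delta+n).$$

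*(e) If $S$ is deterministic and $N=\infty$, then $L$ is the minimum of $m+(y-1)/2+Cm/y$ over integers $y\ge m$, and $\Gamma$ is a minimizer.*

*Proof.* See Appendix B. ∎

Part (a) is a state-by-state form of the observation in [9] that a single user need not resume a packet after idling.

**Theorem 1.** *Fix a profile and $r\ge1$ with $\Pr(S>r)>0$, and let $\rho=m(r)/m$. Take prices $C\to\infty$, caps $N>\theta+2m+1$, and states $(\delta,\tau,r)$ with $\delta/\theta\to u$ and $\tau/\theta\to v$. Then, eventually:*

1. *if $u<1$ and $(u-v)(2-u-v)<\rho$, idling is the only optimal action;*
2. *if $u<1$ and $(u-v)(2-u-v)>\rho$, retransmission is the only optimal action;*
3. *if $u>1$, idling is not optimal.*

*Proof.* By (1) and Lemma 2(c), $L/\theta\to1$ and $\Gamma/\theta\to1$. Case 3 follows from Lemma 2(a).

Let $u<1$. Eventually $\delta<\Gamma$, which excludes a new update. Note that $Cm(r)=\rho\theta^2/2$. If retransmission is optimal along a subsequence, Lemma 2(b) gives $\rho\le(u-v)(2-u-v)$. This proves case 1.

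For case 2, take $n=\lfloor\sqrt\theta\rfloor$. Eventually $\delta+n\le\Gamma$, so Lemma 2(d) and (4) give
$$k(s)-K(\delta)\le Cm(r)-\Pr(R_r\le n)\,G(\delta+n,\tau+n)=\frac{\theta^2}2\bigl[\rho-(u-v)(2-u-v)+o(1)\bigr].$$
The right side is eventually negative, and Lemma 2(a) then excludes idling. ∎

## IV. Indexability under HARQ

**Definition 1.** A user is *indexable* if idling, once optimal in a state at some price $C>0$, remains optimal in that state at every higher price.

**Theorem 2.** *For $N=\infty$, a user is indexable if and only if its error profile is constant. A non-constant profile is also non-indexable for every sufficiently large finite $N$.*

*More precisely, suppose that $\Pr(S>r)>0$ and $\rho=m(r)/m<1$, and choose $\xi$ with*
$$\frac{2\rho}{1+\rho}<\xi<\sqrt\rho. \tag{6}$$
*There are constants $0<b_1<b_2$ such that the following holds for all large $\delta$ and all $N\ge2\delta$. In the state $(\delta,\delta-\lfloor\xi\delta\rfloor,r)$, idling is the only optimal action at price $b_1\delta^2$, and retransmission is the only optimal action at price $b_2\delta^2$.*

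*Proof.* The endpoints in (6) are the harmonic and geometric means of $\rho$ and 1, so the interval is non-empty. For the stated states, take $\theta=\delta/u$. Then $v=(1-\xi)u$, and the expression in Theorem 1 is
$$f(u)=\xi u\bigl(2-(2-\xi)u\bigr).$$
At $u_2=1/(2-\xi)<1$ we have $f(u_2)=\xi/(2-\xi)>\rho$. Since $f(1)=\xi^2<\rho$, there is $u_1\in(u_2,1)$ with $f(u_1)<\rho$.

Put $b_i=1/(2mu_i^2)$. Both prices have $\theta\le(2-\xi)\delta$, so $N\ge2\delta$ meets the condition on the cap for large $\delta$. Theorem 1 gives the claim. By Lemma 1(a), it applies with $r=1$ to every non-constant profile.

If $g$ is constant, replacing every retransmission by a new update preserves the law of the outcomes and increases no age. Thus $h(\delta,\tau,r)=h(\delta,0,0)$, and idling is optimal exactly when it is optimal under standard ARQ. That problem is indexable for $N=\infty$ [1, Proposition 1], [4]. ∎

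A higher price has two effects. It makes the retransmission more expensive. It also postpones the next fresh update, so the old packet would be useful for longer. In the window (6), the second effect prevails over a range of prices.

**Example.** Let $g(0)=1$, $g(1)=0$, $N=\infty$ and $s=(20,7,1)$. We compute $L$ and $\Gamma$ from Lemma 2(e).

- At $C=107$, we have $\Gamma=21$ and $L=466/21$. Since $13(L-14)<107$, Lemma 2(b) leaves idling as the only optimal action.
- At $C=169$, we have $\Gamma=26$ and $L=27.5$. Now $X(s)=K_0+169-175.5<K_0$, so retransmission is the only optimal action.

The states in Theorem 2 have $\tau>r$, which means that the packet has been interrupted. A multi-user scheduler creates such states when it turns to another user. They do not occur when FR blocks are sent without interruption, so there is no conflict with [1, Proposition 2].

## V. AoI with Whittle Priorities

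### A. The Policy

From now on, $N=\infty$. For a state $s$ of a unit-weight user, define
$$C^-(s)=\inf\{C>0:\ \mathrm i\text{ is optimal in }s\},\qquad C^+(s)=\sup\{C>0:\ \mathrm n\text{ or }\mathrm x\text{ is optimal in }s\},$$
with $\sup\varnothing=0$. Then $C^-(s)\le C^+(s)$, and every indifference price lies between them. If $s$ has a single switching price, both equal its usual Whittle index.

**Definition 2.** A *Whittle policy* is specified by numbers $W_j(s)\in[C_j^-(s),C_j^+(s)]$ and a threshold $\eta\ge0$. It serves a user with the largest priority $w_jW_j(s_j)$ if this priority is at least $\eta$, and idles otherwise.

As in [1], the threshold enforces the budget. The policy must also choose between $\mathrm n$ and $\mathrm x$ for the user it serves.

**Definition 3.** A policy *preempts safely* if it discards a pending packet only when
$$\frac{d}{m(r)}\le\frac{\delta}{m}. \tag{7}$$

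Condition (7) says that a fresh packet offers at least as much age reduction per expected attempt. Never preempting is safe. Under standard ARQ, always preempting is safe too.

**Lemma 3.** *Let $W(s)\in[C^-(s),C^+(s)]$ and $\theta(s)=\sqrt{2mW(s)}$. Then*
$$\delta-2m\le\theta(s)\le2z+2m,\qquad z=\max\Bigl\{\delta,\frac{dm}{m(r)}\Bigr\}.$$

*Proof.* At a price where idling is optimal, $\delta\le L\le\theta+2m$. This gives the lower bound.

Now suppose that a transmission is optimal. If $\delta\ge\Gamma$, then $Cm\le\Gamma L\le\delta L$ by Lemma 2(c). If $\delta<\Gamma$, then $Cm(r)\le dL$ by Lemma 2(b). In both cases $\theta^2/2\le z(\theta+2m)$, which implies $\theta\le2z+2m$. ∎

### B. Upper Bound on the Average AoI

For a nonnegative process $A_t$, write $\langle A\rangle=\limsup_T\frac1T\sum_{t\le T}\mathbb EA_t$. When a user is served, let $r'=r$ for a retransmission and $r'=0$ for a new update.

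The next lemma adapts the linear Lyapunov functions used for ARQ [14]. Its coefficient depends on the remaining decoding time.

**Lemma 4.** *Let $\varphi$ be concave and non-decreasing on $[0,m]$, with $\varphi(0)=0$. Under any policy that preempts safely, each user satisfies*
$$\Bigl\langle\bigl[\varphi(m(r'))-\varphi(m(r')-1)\bigr]\,\delta\,\mathbf 1[\text{served}]\Bigr\rangle\le2\varphi(m).$$

*Proof.* Let $U(s)=\varphi(m(r))\delta+\varphi(m)\tau\ge0$. A slot without service increases $U$ by at most $2\varphi(m)$. By concavity and (7), discarding a packet changes $U$ by
$$\varphi(m)d-\varphi(m(r))\delta\le\varphi(m)\bigl[d-\delta m(r)/m\bigr]\le0 .$$
After any discard, a transmission from $(\delta,\tau,r')$ gives
$$\mathbb E\,U(s')=g(r')\varphi(m(r'+1))(\delta+1)+\varphi(m)(\tau+1).$$
Concavity and Lemma 1(a) give $g(r')\varphi(m(r'+1))\le\varphi(m(r')-1)$. The expected increase of $U$ in a served slot is therefore at most
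$$2\varphi(m)-\bigl[\varphi(m(r'))-\varphi(m(r')-1)\bigr]\delta .$$
Summing over $T$ slots proves the bound with remainder $U(s_1)/T$. ∎

Define the *combining gain* $\kappa=\max_jm_j/m_j(r_{\max})$. By Lemma 1(a), $\kappa\le r_{\max}+1$. Put
$$\Lambda=\ln(1+\kappa),\qquad B=(8\Lambda+2)Z,\qquad\eta_0=\frac{B^2}{2\lambda^2}.$$

**Theorem 3.** *In every network, a Whittle policy that preempts safely and has threshold $\eta\le\eta_0$ satisfies*
$$J\le(32\Lambda+12)J^*\le\bigl(32\ln(r_{\max}+2)+12\bigr)J^*.$$
*With $\eta=\eta_0$, it also meets the transmission budget.*

*Proof.* Let $\alpha_j=\sqrt{w_j/m_j}$ and
$$Y=\max_j\sqrt{2w_jW_j(s_j)}=\max_j\alpha_j\theta_j(s_j).$$
Apply Lemma 4 with $\varphi(y)=\ln(1+y/m(r_{\max}))$. For $y\ge m(r_{\max})$ we have $\varphi(y)-\varphi(y-1)\ge\varphi'(y)\ge1/(2y)$. Hence, for each user,
$$\Bigl\langle\frac{\delta}{m(r')}\,\mathbf 1[\text{served}]\Bigr\rangle\le4\Lambda .$$
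In a served slot, $z\le\delta m/m(r')$. This is immediate for a retransmission or an empty state, and follows from (7) for a preemption. The upper bound in Lemma 3 now yields
$$\bigl\langle Y\,\mathbf 1[\text{transmission}]\bigr\rangle\le\sum_j\alpha_jm_j(8\Lambda+2)=B. \tag{8}$$
If $\eta=\eta_0$, then $Y\ge B/\lambda$ in every transmitting slot. So (8) bounds the transmission rate by $\lambda$.

If $\eta\le\eta_0$, then $Y<B/\lambda$ in every idle slot, and thus $\langle Y\rangle\le B+B/\lambda$. The lower bound in Lemma 3 gives
$$\sum_jw_j\delta_j\le\sum_jw_j\bigl(\theta_j(s_j)+2m_j\bigr)\le ZY+2Z^2 .$$
Therefore $J\le(16\Lambda+6)Z^2/\lambda$, and Proposition 1 completes the proof. ∎

For fixed $r_{\max}$, this guarantee is a constant that does not depend on the number of users, their weights, their error probabilities or the budget.

### C. A Matching Lower Bound

The priority of a packet rises sharply as it nears completion, and it can then block users that need frequent service. In the network below, the resulting cost is a harmonic sum over the number of attempts remaining.

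**Theorem 4.** *Let $\lambda=1$ and $m=r_{\max}+1$. User 1 has weight 1 and an error-free link. User 2 has weight $1/m$ and the FR profile $g_2(r)=1$ for $r<m-1$, $g_2(m-1)=0$. Then $J^*\le8$, whereas*
$$J\ge\bigl(\tfrac12-o(1)\bigr)\ln m\qquad(m\to\infty)$$
*for every Whittle policy that preempts safely, with any threshold. The same holds with arbitrary preemption if $\eta=0$. The $o(1)$ term does not depend on the policy.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Assign to each network any Whittle policy that preempts safely, meets the budget and has $\eta\le\eta_0$. The supremum of $J/J^*$ over networks with a given $r_{\max}$ lies between $(1/16-o(1))\ln r_{\max}$ and $32\ln(r_{\max}+2)+12$.*

## VI. AoI with Other Indices

### A. The Lagrange Index

The Lagrange index is a common substitute when indexability fails. Let $C^*\ge0$ maximize the dual function
$$D(C)=\sum_jw_jL_j(C/w_j)-\lambda C .$$
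The index of user $j$ is $w_j[Q_j(s,\mathrm i)-\min_{a\ne\mathrm i}Q_j(s,a)]$, evaluated at price $C^*/w_j$. A *Lagrange policy* serves only users of largest index.

**Proposition 2.** *Let $q=M-1\ge1$ and $\lambda=1$. Take $q$ error-free users of weight 1. Add one user with mean decoding time $m\ge\max\{q^2,4\}$, weight $q^2/m$ and $1-g(r_{\max})\le2/m$. Every Lagrange policy has $J\ge c_0M J^*$, where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix D. ∎

One admissible profile has $r_{\max}=1$, $g(0)=1$ and $g(1)=1-1/(m-1)$. In that network, Theorem 3 guarantees a constant ratio for Whittle policies. The loss in Proposition 2 comes from the different time scales of the users, and it also occurs under standard ARQ.

### B. An Index Based on the Mean Decoding Time

Fix coefficients $\alpha_j>0$. The *max-weight policy* transmits in each slot with probability $\lambda$, independently of the past. When it transmits, it serves a user with the largest $\alpha_j\delta_j$, and it preempts safely. The choice of user does not depend on $\tau_j$ or $r_j$.

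**Theorem 5.** *The max-weight policy meets the budget and satisfies*
$$J\le\frac2\lambda\Bigl(\sum_j\alpha_jm_j\Bigr)\Bigl(\sum_j\frac{w_j}{\alpha_j}\Bigr). \tag{9}$$
*For $\alpha_j=\sqrt{w_j/m_j}$, this gives $J\le2Z^2/\lambda\le4J^*$.*

*Proof.* The transmission rate is $\lambda$ by construction. Apply Lemma 4 with $\varphi(y)=y$, multiply by $\alpha_j$ and sum over users. This gives $\lambda\langle\max_j\alpha_j\delta_j\rangle\le2\sum_j\alpha_jm_j$. Also,
$$\sum_jw_j\delta_j\le\Bigl(\sum_j\frac{w_j}{\alpha_j}\Bigr)\max_j\alpha_j\delta_j .$$
Together these prove (9). The last claim follows from Proposition 1. ∎

## VII. Learning with Unknown Error Probabilities

If the max-weight policy never preempts, it needs only one number per user. Suppose that the source first sends $n$ packets to each user, each until it is decoded. Let $\hat m_j$ be the average number of attempts for user $j$. The source then runs the max-weight policy without preemption, with $\alpha_j=\sqrt{w_j/\hat m_j}$.

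**Theorem 6.** *For $n\ge2$, this policy meets the budget and satisfies*
$$J\le4\sqrt{\frac n{n-1}}\;J^*$$
*in every network. The expectation in $J$ includes the training phase.*

*Proof.* The length of the training phase has finite moments of all orders. Hence the training cost and the remainder terms from Lemma 4 vanish in the time average. So the transmission rate is $\lambda$, and $J$ is at most the expectation of the right side of (9).

Convex order is preserved by independent sums [16, Section 3.A]. By Lemma 1(c), $\hat m_j$ is therefore smaller in convex order than a gamma variable with shape $n$ and mean $m_j$. Thus $\mathbb E[1/\hat m_j]\le n/((n-1)m_j)$. Jensen's inequality gives
$$\mathbb E\,\hat m_j^{-1/2}\le\sqrt{\frac n{(n-1)m_j}},\qquad\mathbb E\,\hat m_j^{1/2}\le\sqrt{m_j}.$$
Expand the product in (9). Its diagonal terms equal $w_jm_j$. By independence, each term with $i\ne j$ has expectation at most $\sqrt{n/(n-1)}\,\sqrt{w_im_iw_jm_j}$. The expected product is thus at most $\sqrt{n/(n-1)}\,Z^2$. Proposition 1 finishes the proof. ∎

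## VIII. Conclusion

For linear, uncapped age, standard ARQ is the only indexable protocol among those with a non-increasing error profile. Whittle's rule can still be used with any indifference price. With safe preemption and a suitable threshold, its worst-case ratio is $\Theta(\log r_{\max})$. An index that ignores the progress of a packet removes this dependence and requires learning only one mean per user.

These are worst-case results, and we have not optimized their constants. The lower bound in Theorem 4 is asymptotic, so it does not imply a large loss for the small values of $r_{\max}$ used in standards. The exact leading constant in Corollary 1 and the best ratio attainable by any index policy remain open.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* The formula $m(r)=\sum_{n\ge0}\prod_{i<n}g(r+i)$ gives monotonicity and the recursion. It also gives $m\le r_{\max}+m(r_{\max})\le(r_{\max}+1)m(r_{\max})$. If $g$ first decreases between $r_0$ and $r_0+1$, the term $n=r_0+1$ is strictly smaller in $m(1)$ than in $m(0)$. This proves (a).

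Part (b) follows from
$$m(r)=\mathbb E\min\{R_r,n\}+\Pr(R_r>n)\,m(r+n)$$
and $m(r+n)\le m(r)$.

For (c), let $\psi(t)=\mathbb E(S-t)^+$ for $t\ge0$. Then $\psi(t)\le m(\lfloor t\rfloor)\Pr(S>t)\le-m\psi'(t)$ almost everywhere. Hence $\psi(t)\le me^{-t/m}$, which is the corresponding function for the exponential law. Since the means agree, this is the convex order. ∎

*Proposition 1.* For one user, let $A_t$ and $D_t$ count attempts and deliveries in the first $t$ slots. By Lemma 1(a), the process $m(r_{t+1})+A_t-mD_t$ has zero drift under $\mathrm i$ and $\mathrm x$, and drift $m-m(r)\ge0$ under $\mathrm n$. It starts at $m$, so $\mathbb EA_T\ge m\,\mathbb ED_T$.

Deliveries cut the first $T$ slots into at most $D_T+1$ runs. A run of length $\ell$ has total age at least $\ell^2/2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\frac1T\,\mathbb E\sum_{t\le T}\sum_jw_j\delta_{j,t}\ge\sum_j\frac{w_jm_jT}{2(\mathbb EA_{j,T}+m_j)}\ge\frac{Z^2T}{2\sum_j(\mathbb EA_{j,T}+m_j)}.$$
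Let $T\to\infty$ and use the budget. ∎

### B. Proof of Lemma 2

We begin with an observation. If $\mathrm n$ is optimal in $s$, then
$$K(\delta)\le X(\delta,0,0)=k(s)\le K(\delta).$$
Thus $k(s)=K(\delta)$, and $\mathrm n$ is also optimal in $(\delta,0,0)$. In particular, $\delta\ge\Gamma$.

*Part (a).* If idling is optimal, (2) and (3) give $c(\delta)\le L$. Since $L<N$, this means $\delta\le L$.

Suppose that idling is optimal in some state with $k(s)<K(\delta)$. Choose such a state with the largest $\delta$. It is pending, and
$$k(s^+)=k(s)<K(\delta+1).$$
In $s^+$, idling is excluded by maximality, and $\mathrm n$ is excluded by the observation above. Therefore $X(s^+)=k(s^+)=k(s)\le X(s)$.

Put $s'=(\delta+1,\tau+1,r+1)$. Since $K$ is non-decreasing and $\delta+1<N$,
$$X(s^+)-X(s)\ge(1-g(r))\,d+g(r)\bigl[k(s'^+)-k(s')\bigr].$$
Both terms on the right are nonnegative, so both vanish. As $d>0$, it follows that $g(r)=1$ and that idling is optimal in $s'$. Moreover, $k(s')=k(s)-C<K(\delta+1)$. This contradicts maximality.

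*Part (d).* Let $s_i=(\delta+i,\tau+i,r+i)$ and $R=R_r$. Substituting $k(s_i)\le X(s_i)$ repeatedly gives, for any state $s$,
$$X(s)\le C\,\mathbb E\min\{R,n\}+\mathbb E\bigl[K(\tau+R)-G(\delta+R,\tau+R);\,R\le n\bigr]+\Pr(R>n)\,k(s_n). \tag{10}$$
Equality holds if retransmission is optimal in $s_1,\dots,s_{n-1}$. Part (d) follows from $k(s)\le X(s)$ and $k(s_n)\le K(\delta+n)$.

*Parts (b) and (c).* By (a), $\Gamma$ is finite, and either $\Gamma=\delta_0\le m$ or $\Gamma\le L+1$. Hence $\Gamma<N$. We claim that, for any state $s$,
$$X(s)\le K_0\quad\Longrightarrow\quad Cm(r)\le G(\delta+1,\tau+1). \tag{11}$$

Let $n\ge1$ be the first index with $\Pr(R>n)=0$ or $k(s_n)\ge K_0$. Such an index exists. Indeed, if $R$ is unbounded, then $h(s_i)$ is non-decreasing for $i\ge r_{\max}$ by (3), while $-G(\delta+i,0)\to\infty$. So $k(s_i)\to\infty$.

For $1\le i<n$, we have $k(s_i)<K_0\le K(\delta+i)$. By (a) and the opening observation, retransmission is optimal in $s_i$. Thus (10) is an equality, and
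$$K_0\ge X(s)\ge K_0+C\,\mathbb E\min\{R,n\}-\Pr(R\le n)\,G(\delta+1,\tau+1).$$
Since $C>0$, this forces $\Pr(R\le n)>0$. Lemma 1(b) now gives (11).

If $\delta\le\Gamma$ and retransmission is optimal, then $X(s)=k(s)\le K(\delta)=K_0$. So (11) and (4) prove (b).

Applying (11) to $(\Gamma,0,0)$ gives $\theta^2/2=Cm\le\Gamma(L-\Gamma/2)$. This rearranges to $(L-\Gamma)^2\le L^2-\theta^2$, which proves (c).

*Part (e).* Here $\delta_0=m$. For $y\ge m$, inequality (10) gives
$$K_0\le K(y)\le X(y,0,0)\le Cm+K_0-G(y+m,m).$$
For $y=\Gamma$, induction on $i$ shows that $k(s_i)=K_0-iC<K_0$ for $1\le i<m$. Retransmission is then optimal in all these states, and equality holds throughout. Finally, $G(y+m,m)=y(L-m-(y-1)/2)$ by (4). ∎

### C. Proof of Theorem 4

We need a simple counting fact.

**Lemma 5.** *Suppose that, throughout an interval of slots, a user is served in slot $t$ only if its age is at least $b_t$. Let $b_t$ be non-decreasing and at most $b$. Then its total age over the interval is at least $\frac12\sum_tb_t-b^2/8$.*

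*Proof.* Cut the interval after each slot in which the user is served. In a piece ending with service at time $t'$, the ages are consecutive positive integers ending at $b_{t'}$ or higher. Their mean is at least $b_{t'}/2$, hence at least $b_t/2$ for each $t$ in that piece. A final piece of length $\ell$ without service has total age at least $\ell^2/2\ge\ell b/2-b^2/8$. ∎

In the network of Theorem 4, $Z=2$. Theorem 5, whose proof does not use Theorem 4, gives $J^*\le8$.

The policy compares the scores
$$Y_0=\sqrt{2\eta},\qquad Y_1=\theta_1(s_1),\qquad Y_2=\theta_2(s_2)/m .$$
For user 1, Lemma 2(e) gives $C\le\Gamma(\Gamma+1)/2$, by comparing $y=\Gamma$ with $y=\Gamma+1$. Transmitting is optimal only if $\delta_1\ge\Gamma$, so
$$Y_1\le\delta_1+1. \tag{12}$$

Fix a sample path and a packet of user 2 that is delivered. Its age reduction $d\ge m$ is constant during its lifetime. Below, $(\delta,\tau,r)$ is the state of user 2, and $m$ is large.

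*Step 1: $\delta\le9d$ during the lifetime of the packet.* First, $Y_0\le4d/m$. This is clear if $\eta=0$. Under safe preemption, the slot in which the packet is generated has $z=\delta$, and this age equals the packet's value of $d$. Lemma 3 then gives $Y_0\le Y_2\le(2d+2m)/m\le4d/m$.

Once $\delta\ge7d$, Lemma 3 gives $Y_2\ge5d/m>\max\{Y_0,2\}$. No slot is then idle, and by (12), user 1 is not served twice in a row. The packet is therefore delivered within $2m\le2d$ further slots.

*Step 2: a nearly completed packet has high priority.* Let $n=m-r$ be the number of attempts remaining, and suppose that $n\le m/\ln m\le d/4$. Take any price at which idling is optimal in the current state. Parts (a) and (d) of Lemma 2 give $\delta\le L$ and
$$K(\delta)\le Cn+K(\tau+n)-G(\delta+n,\tau+n).$$
Since $\tau+n\le\delta$, we have $K(\tau+n)\le K(\delta)$. By (4),
$$\frac{n\theta^2}{2m}=Cn\ge d\Bigl(L-\delta+\frac d2-n\Bigr)\ge d\Bigl(L-\delta+\frac d4\Bigr). \tag{13}$$
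Step 1 gives $d/4\ge\delta/36$, so the last bracket is at least $L/36\ge\theta/36$. Consequently
$$\theta\ge\frac{dm}{18n}\ge\frac{\delta\ln m}{162}.$$
The same bracket is therefore at least $\theta-\delta\ge\theta(1-162/\ln m)$. Substituting this in (13) gives
$$\frac\theta m\ge2\Bigl(1-\frac{162}{\ln m}\Bigr)\frac dn .$$
This holds at every price at which idling is optimal, so it also bounds $Y_2$ from below.

Put $\varepsilon=163/\ln m$. By (12) and $d/n\ge\ln m$, user 1 can be served only if
$$\delta_1\ge2(1-\varepsilon)\,d/n. \tag{14}$$

*Step 3: each delivery incurs a large cost.* Let $t_1<t_2<\cdots$ be the generation slots of the delivered packets of user 2. For $i\ge2$, packet $i$ has $d=t_i-t_{i-1}$. Define
$$\gamma=(1-\varepsilon)\Bigl(\tfrac12\ln m-\tfrac32\ln\ln m-1\Bigr)-\tfrac12=\bigl(\tfrac12-o(1)\bigr)\ln m .$$
We charge a cost of at least $\gamma d$ to each packet $i\ge2$.

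Suppose that $d\le m\ln m$. The slots of its lifetime with $\sqrt d\le n\le m/\ln m$ form an interval, and each integer $n$ in this range occurs at least once. The thresholds in (14) are non-decreasing over this interval and are at most $2\sqrt d$. By Lemma 5, the cost of user 1 there is at least
$$(1-\varepsilon)\,d\sum_{\sqrt d\le n\le m/\ln m}\frac1n-\frac d2\ge\gamma d .$$

Suppose instead that $d>m\ln m$. For $t\in(t_{i-1},t_i]$, the age of user 2 is at least $t-t_{i-1}$. Its weighted cost over these slots is at least $d^2/(2m)\ge\gamma d$.

*Step 4: summation.* Fix a horizon $T$, and let $p$ be the number of packets delivered to user 2 by then. The charges in Step 3 use disjoint intervals for each user. If $p\ge1$, they sum to at least $\gamma(t_p-t_1)$.

On each remaining interval, $[1,t_1]$ and $(t_p,T]$, user 2 incurs an uncharged cost of at least
$$\frac{\ell^2}{2m}\ge\gamma\ell-\frac{m\gamma^2}2,$$
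where $\ell$ is the length of the interval. If $p=0$, apply this bound to $[1,T]$. The total cost is thus at least $\gamma T-m\gamma^2$ on every sample path, and $J\ge\gamma$. ∎

### D. Proof of Proposition 2

Here $Z=2q$, so $J^*\le8q^2$ by Theorem 5. By (1),
$$0\le D(0)\le D(C^*)\le Z\sqrt{2C^*}+2Z^2-C^* .$$
Hence $\sqrt{2C^*}\le4Z$. For the added user, it follows that $\theta\le8m$ and $L\le10m$.

When this user has age $\delta\ge11m$, (2) and (3) give $Q(s,\mathrm i)-h(s)\ge\delta-L\ge m$. Its index is then at least $q^2$. An error-free user of age $\delta$ has index
$$h(\delta+1,0,0)-h(1,0,0)-C^*\le\delta+1-L\le\delta,$$
where $h$ and $L$ now belong to that user, and we used (2) and (1).

In any window of $12m$ slots, the added user has no delivery with probability at least $(1-2/m)^{12m}$. For $m\ge4$, this is at least an absolute constant $p_0>0$. On that event, during the last $m$ slots of the window, an error-free user is served only if its age is at least $q^2$. By Lemma 5, each such user has total age at least $mq^2/2-q^4/8\ge3mq^2/8$ in these slots.

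Summing over the $q$ users and over consecutive windows gives $J\ge p_0q^3/32$. Thus $J/J^*\ge p_0q/256\ge p_0M/512$. ∎
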